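# The smallest feasible tolerance for balancing weights with a kernel regression basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheffel's balancing problem has one constraint for each of the $N$ Nadaraya–Watson weight functions of the sample. We study how small the tolerances $\delta$ of these constraints can be. We assume a covariate density bounded above and below on $[0,1]^d$, strict overlap, and a bandwidth $h\le1/4$ with $m=Nh^d\gg\log N$.

Take a symmetric boxed kernel that is continuous at $0$ and whose rearranged Fourier transform $\kappa$ decays like $t^{-\rho}(\log t)^\nu$, with $\rho>1/2$ and $\nu\ge0$. With probability tending to one, all non-negative normalized weights leave an imbalance of order at least $\kappa(m)/N$ in a fixed fraction of the constraints. For the kernels $(1-\|x\|^2)^\beta$ on the unit ball, $\beta=0,1,2,\dots$, the bound is sharp up to constants. For these kernels we also find the exact trade-off between the tolerance and the accuracy of the weights. At the bandwidth $N^{-1/(d+2)}$, Scheffel's condition $N\|\delta\|\to0$ can be met with them if and only if $d^2<4\beta+2$.

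## 1 Introduction

We observe $N$ independent and identically distributed units. Each has **covariates** $X\in\mathcal X=[0,1]^d$ and a **treatment indicator** $T\in\{0,1\}$. The outcome $Y(1)$ is seen only if $T=1$. The **propensity score** is $\pi(x)=\mathbf P[T=1\mid X=x]$, and we write $\pi_i=\pi(X_i)$. Building on [WZ19], Scheffel [Sch23] estimates $\mathbf E[Y(1)]$ by a weighted mean of the treated outcomes, with weights from the following program.

### The algorithm

**Problem 1.1.** Minimize $\sum_iT_if(w_i)$ subject to

$$
w_i\ge0,\qquad \frac1N\sum_{i=1}^NT_iw_i=1,\qquad |I_k(w)|\le\delta_k\quad\text{for all }k\le N .
$$

The **imbalance** and the **kernel basis** are

$$
I_k(w):=\frac1N\sum_{i=1}^N(T_iw_i-1)B_k(X_i),\qquad
B_k(x):=\frac{K((x-X_k)/h)}{\sum_{j=1}^NK((x-X_j)/h)} .
$$

Our results concern the constraints, so they apply to every objective $f$.

### Constraints

We call $w$ **admissible** if it meets the first two constraints. The **tolerance** $\delta$ may depend on the data. The smallest Euclidean norm of a tolerance for which Problem 1.1 is feasible is

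$$
\delta^*:=\min\{\|I(w)\| : w\text{ admissible}\}.
$$

The analysis in [Sch23] assumes that a solution exists and bounds one bias term by $\|\delta\|\,\|\mathbf Y(1)\|$. The proof of [Sch23, Theorem 2.3] uses

$$
N\|\delta\|\to0\quad\text{in probability.}\tag{1.1}
$$

Less would do for consistency. For bounded outcomes, however, (1.1) is what makes this bound $o(N^{-1/2})$, as needed for asymptotic normality in [Sch23, Theorem 3.5].

That proof also applies the learning rate $\sqrt{\log N}\,N^{-1/(d+2)}$ of [Sch23, Theorem 3.4] to the weights of the sample. Accordingly, we measure their **accuracy** by

$$
\|w-1/\pi\|_N^2:=\frac1N\sum_{i=1}^NT_i(w_i-1/\pi_i)^2 .
$$

With the partitioning basis of [Sch23], the choice $\delta=0$ is feasible as soon as every occupied cell contains a treated unit. We show that the kernel basis behaves differently.

### Assumptions

Put $\chi_\xi(x):=\exp(2\pi\mathrm i\langle\xi,x\rangle)$ and $\hat K(\xi):=\int K\overline{\chi_\xi}$. The **decreasing rearrangement** of $|\hat K|$ is

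$$
\kappa(t):=\inf\{a\ge0:\operatorname{vol}\{|\hat K|>a\}\le t\}.
$$

Throughout we assume the following, for some $c_0>0$.

1. $X$ has a density $g$ with $c_0\le g\le1/c_0$ on $\mathcal X$, and $c_0\le\pi(x)\le1-c_0$.
2. $h=h_N\le1/4$, and $m:=Nh^d$ satisfies $m/\log N\to\infty$.
3. $K$ is even, continuous at $0$, and boxed [GKKW02, §5], that is, $c_0\mathbf 1_{\{\|x\|\le c_0\}}\le K(x)\le\mathbf 1_{\{\|x\|\le1\}}$.
4. $\kappa(t)\asymp t^{-\rho}(\log t)^\nu$ for $t\ge2$, with $\rho>1/2$ and $\nu\ge0$.

The positive constants $c,C$ depend only on $d,K,c_0$ and may change from line to line.

**Example 1.1.** For $\beta\in\{0,1,2,\dots\}$ let

$$
K^{(\beta)}(x):=(1-\|x\|^2)^\beta\,\mathbf 1_{\{\|x\|\le1\}} .
$$

The first three are the **window**, **Epanechnikov** and **biweight** kernels. By [SW71, Chapter IV], the Fourier transform is a multiple of $\|\xi\|^{-(d+1)/2-\beta}\big(\cos(2\pi\|\xi\|-\mathrm{const})+O(1/\|\xi\|)\big)$. Hence Assumption 4 holds with $\nu=0$ and

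$$
\rho=\frac12+\frac{2\beta+1}{2d}.\tag{1.2}
$$

The indicator of a small centred cube satisfies it with $\rho=1$ and $\nu=d-1$. ◊

### Results

Theorem 2.1 gives $\delta^*\gtrsim\kappa(m)/\sqrt N$. Theorem 3.1 shows that weights of accuracy $\varepsilon$, where $m^{-1/2}\ll\varepsilon\ll1$, need a tolerance of order at least $\varepsilon\kappa(\varepsilon^2m)/\sqrt N$. Theorem 3.2 attains both bounds for $K=K^{(\beta)}$. For these kernels, therefore,

$$
\delta^*\asymp N^{-1/2}\,(Nh^d)^{-\frac12-\frac{2\beta+1}{2d}}\qquad\text{in probability.}
$$

At $h\asymp N^{-1/(d+2)}$, condition (1.1) can thus be met only for $d=1$ with the window kernel, for $d\le2$ with the Epanechnikov kernel, and for $d\le3$ with the biweight kernel. Even then it costs a power of $N$ in the accuracy of the weights (Corollary 3.3). We do not claim that the weighted mean fails under larger tolerances.

### Earlier work

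The usual bound on the attainable imbalance inserts the true weights $1/\pi_i$ [BFHZ21, §6]. Here it gives only $(Nm)^{-1/2}$. Hazlett [Haz20] approximately balances the columns of a Gaussian kernel matrix. Bounds for reweighted random points are known in Sobolev spaces [KS24] and for positive definite kernels [Bac17, HOL22].

The exponent $\frac12+\frac1{2d}$ of the window kernel is the classical one of geometric discrepancy [Bec87, Ale90]. For other kernels see [Phi13]. These lower bounds let the test function range over a continuum of positions. Problem 1.1 tests only at the $N$ sample points, and the weights are chosen after these points are seen. There may be $0.99N$ weights for $N$ constraints. Moreover, $K^{(\beta)}$ is not positive definite, so its quadratic form does not provide a norm. To our knowledge, Theorem 2.1 is the first sharp lower bound in this situation.

### Matrix notation

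Let $K_h:=h^{-d}K(\cdot/h)$ and

$$
\mathbf A:=\Big(\tfrac1NK_h(X_i-X_j)\Big)_{i,j\le N},\qquad
\gamma_i:=\Big(\sum_j\mathbf A_{ij}\Big)^{-1},\qquad
\gamma(x):=\frac1{(K_h*g)(x)} .
$$

Then

$$
I(w)=\tfrac1N\mathbf Az,\qquad\text{where } z_i:=\gamma_i(T_iw_i-1).\tag{1.3}
$$

Assumptions 1–3 give $c\le\gamma\le C$ on $\mathcal X$. Given $X_i$, the variable $m/\gamma_i$ is a sum of independent $[0,1]$-valued terms with total mean $m/\gamma(X_i)+O(1)$. So with probability tending to $1$,

$$
c\le\gamma_i\le C\ \text{ for all } i,\qquad \sum_i(\gamma_i-\gamma(X_i))^2\le Nm^{-2/3}.\tag{1.4}
$$

The first part follows from Chernoff's bound and a union bound. The second follows from the first, from $\mathbf E(1/\gamma_i-1/\gamma(X_i))^2\le C/m$, and from Markov's inequality. On (1.4), the symmetric non-negative matrix $\mathbf A$ has bounded row sums, so $\|\mathbf A\|_{\rm op}\le C$.

We write $s_1\ge s_2\ge\dots$ for singular values, $\|\cdot\|_{\rm F}$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm.

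A **pair** $p=(p^+,p^-)$ consists of two independent uniform points of $\mathcal X$. It acts on functions by

$$
\Delta_p\phi:=\tfrac12\big(\gamma(p^+)\phi(p^+)-\gamma(p^-)\phi(p^-)\big).
$$

A **list** is a finite sequence of independent pairs. Given a set $F$ of points and lists $R,S$, we form matrices $\mathbf A_{FF},\mathbf A_{FS},\mathbf A_{RF},\mathbf A_{RS}$ from $K_h(x-y)/N$. An index in $F$ means evaluation at that point, and an index $p$ in a list means application of $\Delta_p$. Since $K$ is even, $\mathbf A_{FF}$ is symmetric and $\mathbf A_{RF}=\mathbf A_{FR}^\top$.

## 2 Feasibility

**Theorem 2.1.** *Under Assumptions 1–4 there is $c_*=c_*(d,K,c_0)>0$ such that, with probability tending to $1$, every admissible $w$ satisfies*

$$
\#\Big\{k:\ |I_k(w)|>c_*\,\frac{\kappa(m)}N\Big\}\ \ge\ c_*N .
$$

*In particular, $\delta^*\ge c_*^{3/2}\kappa(m)/\sqrt N$ with probability tending to $1$.*

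### Plan of proof

Suppose that better balance is possible. By averaging over a random choice of controls, we show that their columns in the kernel matrix are close to linear combinations of the other columns. Symmetry gives the same for their rows.

Together, these two facts produce an approximation of Nyström type (cf. [WS01]) of rank at most $N$. We show that it holds on many independent control samples at once. By Lemma 4.2, the kernel matrix of the pooled samples has $3N$ large singular values, which is a contradiction.

**Proof.** We choose $0<c_*\le\eta<1/2$ at the end. The constants $C$ do not depend on them. Put $\kappa_m:=\kappa(m)$ and $\eta':=\eta\log(3/\eta)$.

Let $\mathcal E$ be the event that (1.4) holds and some admissible $w$ violates the assertion. Suppose that $\mathbf P[\mathcal E]\ge3\alpha>0$ along a subsequence. We work along this subsequence, with $N$ large.

**Resampling the Controls**

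Mark each control, independently, with probability $c_0^2/\big((1-\pi_i)g(X_i)\big)$. Each unit is then marked with probability $c_0^2$. Given the marks, the marked covariates are independent, uniform, and independent of the other units.

Let $q:=\lfloor c_0^2N/4\rfloor$. We condition on the event that at least $3q$ units are marked. Its probability tends to $1$, so now $\mathbf P[\mathcal E]\ge2\alpha$. Set the first $3q$ marked units aside, and let $F$ consist of all other units.

Group $2q$ of the units set aside into a list $R$ of $q$ pairs. We may generate the remaining $q$ as the points $p^{\sigma_p}$, $p\in S$, where $S$ is a further list of $q$ pairs and $\sigma$ is uniform on $\{\pm1\}^q$. Then $F,R,S,\sigma$ are independent. Define

$$
\mathbf U:=\begin{bmatrix}\mathbf A_{FF}\\ \mathbf A_{RF}\end{bmatrix},\qquad
\mathbf V:=\begin{bmatrix}\mathbf A_{FS}\\ \mathbf A_{RS}\end{bmatrix}.
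$$

Let $\mathbf W$ be the kernel matrix with the same row indices and with one column for each of the $4q$ points in $R$ and $S$.

On $\mathcal E$, pick a violating $w$ and define $z$ by (1.3). Let $y$ consist of the entries of $\mathbf Az$ on $F$, followed by the combinations $\Delta_p$, $p\in R$, of its entries. For the controls set aside we have $z_i=-\gamma(X_i)+\zeta_i$, where $\zeta_i:=\gamma(X_i)-\gamma_i$. Put $\zeta=0$ at the unused points of $S$.

For any function $\phi$, the value $\gamma(p^{\sigma_p})\phi(p^{\sigma_p})$ equals $\sigma_p\Delta_p\phi$ plus a term free of $\sigma$. Therefore

$$
y=\mathbf Uz_F-\mathbf V\sigma+\mathbf W\zeta-a,\tag{2.1}
$$

where $\mathbf U,\mathbf V,\mathbf W$ and the vector $a$ do not depend on $\sigma$. On $\mathcal E$ we know three things.

- All but $\eta N$ entries of $y$ are at most $Cc_*\kappa_m$ in modulus.
- All but $\eta N$ entries of $z_F$ are at most $C/\eta$ in modulus, because admissibility gives $\|z\|_1\le CN$.
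- $\|\zeta\|\le m^{-1/3}\sqrt N$.

Apply Lemma 4.1 with $J=\lfloor\eta N/2\rfloor$. It writes $\mathbf W$ as a matrix of rank at most $J$ plus a matrix built from the remainder $H$. In the latter, $2q$ entries involve $H(0)$. Every other value of $H$ is taken at the difference of two independent points, one of which is uniform. So for fixed $\eta$ its expected squared Frobenius norm is $O(N\kappa_m^2\log^2m)$. Thus, with probability tending to $1$,

$$
s_{\lceil\eta N\rceil}(\mathbf W)\le\kappa_m\log^2m.\tag{2.2}
$$

Call $(F,R,S)$ **good** if (2.2) holds and $\mathbf P[\mathcal E\mid F,R,S]\ge\alpha$. This has probability at least $\alpha/2$.

**Linearization**

Fix a good triple. The two exceptional sets of entries can be chosen in at most $e^{2\eta'N}$ ways. So there is a set $\Omega$ of sign vectors, of probability at least $\alpha e^{-2\eta'N}$, on which $\mathcal E$ holds and both exceptional sets are constant.

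Let $\mathbf E_\Omega$ denote the average over $\Omega$, and let $\Sigma$ be the covariance matrix of $\sigma$ under this average. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue below $1/16$, and let $r$ be its rank.

If $r\ge1$, Markov's inequality gives $\|\Pi(\sigma-\mathbf E_\Omega\sigma)\|<\sqrt r/2$ on at least three quarters of $\Omega$. The small ball inequality (4.1) then yields $\frac34\alpha e^{-2\eta'N}\le2e^{-cr}$. Hence $r\le C\eta'N$ for large $N$.

Put $\tau:=\Sigma^{-1}(\mathrm{Id}-\Pi)(\sigma-\mathbf E_\Omega\sigma)$, with the inverse taken on the range of $\mathrm{Id}-\Pi$. Then

$$
\mathbf E_\Omega\tau=0,\qquad\mathbf E_\Omega[\sigma\tau^\top]=\mathrm{Id}-\Pi,\qquad\mathbf E_\Omega[\tau\tau^\top]\preceq16\,\mathrm{Id}.
$$

The Cauchy–Schwarz inequality, applied row by row, gives $\|\mathbf E_\Omega[v\tau^\top]\|_{\rm F}^2\le16\,\mathbf E_\Omega\|v\|^2$ for every random vector $v$.

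Multiply (2.1) by $\tau^\top$ and average:

$$
\mathbf V=\mathbf U\,\mathbf E_\Omega[z_F\tau^\top]+\mathbf W\,\mathbf E_\Omega[\zeta\tau^\top]-\mathbf E_\Omega[y\tau^\top]+\mathbf V\Pi .
$$

The exceptional entries of $z_F$, those of $y$, and the leading singular directions of $\mathbf W$ each contribute rank at most $\eta N$. The rest of the $\mathbf W$ term has Frobenius norm at most $4\kappa_m(\log m)^2m^{-1/3}\sqrt N=o(\kappa_m\sqrt N)$. We arrive at

$$
\mathbf V=\mathbf UM+D+Z,\qquad\|M\|_{\rm F}\le\frac{C\sqrt N}\eta,\qquad\|D\|_{\rm F}\le Cc_*\kappa_m\sqrt N,\tag{2.3}
$$

with $\operatorname{rank}Z\le C\eta'N$.

**From Positive to High Probability**

Fix a value of $F$ for which the triple is good with conditional probability at least $\alpha/2$. For arbitrary $R,S$, let $\mathcal R(R,S)$ be the least rank of $Z$ among all decompositions (2.3).

Replacing one pair changes one row or one column of $\mathbf V-\mathbf UM-D$. So it changes $\mathcal R$ by at most $1$, and (4.2) gives $\mathbf{Var}\,\mathcal R\le q$. Since $\mathcal R\le C\eta'N$ with probability at least $\alpha/2$, Chebyshev's inequality shows that

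$$
\mathbf P[\mathcal R(R,S)\le2C\eta'N]\to1.\tag{2.4}
$$

**Pooling Independent Samples**

Let $C_1$ be the constant of Lemma 4.2. Fix $L=L(d,K,c_0)$ such that $Lq\ge3C_1N$ for large $N$. Keep $F$ fixed, and draw independent lists $R_1,\dots,R_L,S_1,\dots,S_L$ of $q$ pairs each.

Apply (2.4) to every $(R_a,S_b)$ and every $(S_1,R_a)$. With probability tending to $1$, for all $a,b\le L$,

$$
\begin{aligned}
\mathbf A_{R_aS_b}&=\mathbf A_{R_aF}M_{ab}+D_{ab}+Z_{ab},\\
\mathbf A_{FS_b}&=\mathbf A_{FF}M_{ab}+D'_{ab}+Z'_{ab},\\
\mathbf A_{FR_a}&=\mathbf A_{FF}M_a+D_a+Z_a .
\end{aligned}
$$

All matrices $M$ and $D$ obey the bounds in (2.3), and all matrices $Z$ have rank at most $C\eta'N$.

Transpose the third line and insert it into the first. Then replace $\mathbf A_{FF}M_{ab}$ by means of the second. Up to a matrix of rank at most $C\eta'N$, this gives

$$
\mathbf A_{R_aS_b}=M_a^\top\mathbf A_{FS_b}+\big(D_a^\top M_{ab}-M_a^\top D'_{ab}+D_{ab}\big).
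$$

The nuclear norm of a product is at most the product of the Frobenius norms, and $\|D_{ab}\|_*\le\sqrt N\|D_{ab}\|_{\rm F}$. So the bracket has nuclear norm at most $Cc_*\kappa_mN/\eta$.

**Conclusion**

The block matrix $(M_a^\top\mathbf A_{FS_b})_{a,b}$ factors through $\mathbb R^F$, so its rank is at most $N$. Hence $\mathbf G:=(\mathbf A_{R_aS_b})_{a,b}$ is the sum of a matrix of rank at most $N+CL^2\eta'N$ and a matrix of nuclear norm at most $CL^2c_*\kappa_mN/\eta$.

Choose $\eta$ with $CL^2\eta'\le1$. Then

$$
s_{3N}(\mathbf G)\le CL^2c_*\kappa_m/\eta .
$$

On the other hand, $\mathbf G$ is the kernel matrix of two independent lists of $Lq$ pairs. Lemma 4.2 with $J=3N$ gives $s_{3N}(\mathbf G)\ge c\kappa_m$ with probability tending to $1$. For small $c_*$ the two bounds contradict each other. The choices of $L,\eta,c_*$ do not involve $\alpha$, so $\mathbf P[\mathcal E]\to0$. □

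**Reflection.** The proof also applies with $\gamma_i=\gamma=1$ and $\zeta=0$. For the window kernel it then says that, with probability tending to $1$, every admissible weighting of the treated miscounts at least $cN$ of the $N$ balls of radius $h$ around the sample points. Each of these errors is at least $cm^{1/2-1/(2d)}$. So the classical order of ball discrepancy is already forced by one test ball per point. ♠

## 3 Learning Rates of the Weights

### Lower Bound

Accurate weights leave more imbalance than Theorem 2.1 requires.

**Theorem 3.1.** *Under Assumptions 1–4, let $\varepsilon=\varepsilon_N\to0$ with $\varepsilon^2m\to\infty$. With probability tending to $1$, every real vector $w$ with $\|w-1/\pi\|_N\le\varepsilon$ satisfies*

$$
\|I(w)\|\ge c\,\varepsilon\,\kappa(\varepsilon^2m)/\sqrt N .
$$

**Proof.** Let $J:=\lceil C_2\varepsilon^2N\rceil$, with a constant $C_2$ chosen below. From the marked units of Section 2, form two lists $R,S$ of $\lfloor c_0^2N/8\rfloor$ pairs each. This is possible with probability tending to $1$.

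The matrix $\mathbf A_{RS}$ arises from $\mathbf A$ by multiplication on both sides with matrices of bounded operator norm. Since $J=o(N)$, Lemma 4.2 gives $s_J(\mathbf A)\ge c\kappa(Jh^d)$ with probability tending to $1$.

Condition on covariates for which this bound and (1.4) hold. Let $\Pi$ project onto the $J$ leading right singular vectors of $\mathbf A$. Split $z=z'+z''$, where

$$
z'_i=\gamma_i(T_i/\pi_i-1),\qquad z''_i=\gamma_iT_i(w_i-1/\pi_i).
$$

The $z_i'$ are independent, centred and bounded, with variances bounded below. By (4.1), $\|\Pi z'\|\ge c\sqrt J$ with probability tending to $1$. Also $\|z''\|\le C\varepsilon\sqrt N$ for all $w$ under consideration. For large $C_2$ it follows that

$$
\|\mathbf Az\|\ge s_J(\mathbf A)\|\Pi z\|\ge c\,\kappa(\varepsilon^2m)\,\varepsilon\sqrt N .
$$

Now use (1.3). □

### Upper Bound

**Theorem 3.2.** *Under Assumptions 1 and 2, let $K=K^{(\beta)}$, with $\rho$ as in (1.2). Let $\varepsilon=\varepsilon_N\in(0,1]$ with $\varepsilon^2m\to\infty$. With probability tending to $1$, there are admissible weights with $|\pi_iw_i-1|\le\varepsilon$ for all treated $i$. They can be chosen such that*

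$$
\|I(w)\|=O_{\mathbf P}\big(\varepsilon\,(\varepsilon^2m)^{-\rho}/\sqrt N\big).
$$

*In particular, $\delta^*=O_{\mathbf P}(m^{-\rho}/\sqrt N)$.*

This is an existence statement, and the weights depend on $\pi$. The value $\delta^*$ itself can be computed from the data.

### Plan of proof

Duality and the contraction argument of [LT91, §4.2] replace the treatment indicators by a Gaussian vector. We then construct a vector with small entries that has almost the same image under $\mathbf A$. The construction alternates projection and truncation, an idea we take from [LV10]. We coarsen the projection at every step, which avoids a logarithmic loss.

**Proof.**

**Gaussian Comparison**

Condition on covariates satisfying (1.4). Let $v_i:=T_i/\pi_i$ and $\theta:=\varepsilon/3$. Let $\mathcal D$ be the minimum of $\|\mathbf Az\|$ over all weights with $|\pi_iw_i-1|\le\theta$. By the minimax theorem,

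$$
\mathcal D=\max_{\phi}\ \sum_i(v_i-1)\gamma_i(\phi_i-\theta|\phi_i|)-\theta\sum_i\gamma_i|\phi_i|,
$$

where $\phi$ ranges over $\{\mathbf Ay:\|y\|\le1\}$.

By Jensen's inequality, the expectation does not decrease if we replace $v_i-1$ by $\sigma_i(v_i-v_i')$. Here $v'$ is an independent copy of $v$, and the $\sigma_i$ are independent signs.

For a $C$-Lipschitz function $\psi$ and any bounded function $b$,

$$
\sup_{\phi,\phi'}\big[b(\phi)+b(\phi')+\psi(\phi_i)-\psi(\phi_i')\big]\le\sup_{\phi,\phi'}\big[b(\phi)+b(\phi')+C\phi_i-C\phi_i'\big].
$$

We use this for one coordinate after another, and so replace the first sum by $C\sum_i\sigma_i\phi_i$. Jensen's inequality then replaces $\sigma$ by a standard Gaussian vector $\omega$, at the cost of a constant. A second use of the minimax theorem gives

$$
\mathbf E[\mathcal D\mid X_1,\dots,X_N]\le C\,\mathbf E_\omega\min_{\|u\|_\infty\le c_3\varepsilon}\|\mathbf A(\omega-u)\|\tag{3.1}
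$$

for a constant $c_3>0$.

**Projection and Truncation**

Let $\ell_0$ be the smallest power of $1/2$ with $N\ell_0^d\ge\varepsilon^{-2}$. Then $\ell_0/h\asymp(\varepsilon^2m)^{-1/d}\to0$. Put $\ell_j:=2^j\ell_0$ and $n_j:=N\ell_j^d$ for $0\le j\le j_*$, where $\ell_{j_*}=1$. The cells of level $j$ are the dyadic cubes of side $\ell_j$.

Let $\Pi_j$ be the orthogonal projection of $\mathbb R^N$ onto the sample values of the functions that are polynomials of degree at most $2\beta$ on each cell of level $j$. With $\theta_j:=c_3\varepsilon2^{-j/4}/7$, define coordinatewise

$$
r_0:=\omega,\qquad r_{j+1}:=\operatorname{sign}(\Pi_jr_j)\,(|\Pi_jr_j|-\theta_j)_+,\qquad u:=\sum_{j\le j_*}(\Pi_jr_j-r_{j+1}).
$$

Then $\|u\|_\infty\le\sum_j\theta_j\le c_3\varepsilon$, and

$$
\omega-u=\sum_{j\le j_*}(\mathrm{Id}-\Pi_j)r_j+r_{j_*+1}.\tag{3.2}
$$

**Analysis of the Residuals**

Each $r_j$ is an odd, $1$-Lipschitz function of $\omega$. So $(\Pi_jr_j)_i$ is centred and $\sqrt{\lambda_i}$-Lipschitz, where $\lambda_i:=(\Pi_j)_{ii}$. Integrating (4.3) yields

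$$
\mathbf E_\omega(r_{j+1})_i^2\le4\lambda_i\exp\big(-\theta_j^2/(2\lambda_i)\big).
$$

Within a cell, the $\lambda_i$ sum to at most the dimension of the polynomial space.

Rescale a fixed polynomial basis to the cell. Its sample Gram matrix, divided by $n_j$, has expectation at least $c\,\mathrm{Id}$. Bernstein's inequality for its finitely many entries shows that it is at least $c\,\mathrm{Id}/2$, except with probability $Ce^{-cn_j}$. When this bound holds, $\lambda_i\le C/n_j$ throughout the cell.

For a cell $Q$ of level $j\ge1$, put $b_Q:=\sum_{X_i\in Q}\mathbf E_\omega(r_j)_i^2$. At level $0$, put $b_Q:=1$. Since $\theta_j^2n_j\ge c2^{j/2}$ and $n_j\ge2^j$, averaging over the covariates gives

$$
\mathbf E\,b_Q^2\le C\exp(-c2^{j/2}),\qquad\mathbf E\|r_{j_*+1}\|^2\le C\exp(-c2^{j_*/2}).\tag{3.3}
$$

**Analysis of the Kernel**

For a cell $Q$ of level $j$, let $a_Q$ be the squared Frobenius norm of the columns of $\mathbf A(\mathrm{Id}-\Pi_j)$ that belong to $Q$. The part of $r_j$ in $Q$ is an odd function of the part of $\omega$ in $Q$. Given the covariates, different cells are thus independent and centred. Hence

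$$
\mathbf E_\omega\|\mathbf A(\mathrm{Id}-\Pi_j)r_j\|^2\le\sum_Qa_Qb_Q.\tag{3.4}
$$

On $Q$, row $k$ of $\mathbf A$ is a polynomial of degree at most $2\beta$, unless the sphere of radius $h$ around $X_k$ meets the closure of $Q$. If it does, the entries of that row in $Q$ are at most $C(\ell_j/h)^\beta/m$.

The centres of such spheres fill a volume of at most $C(h^{d-1}\ell_j+\ell_j^d)\le C2^{jd}h^{d-1}\ell_0$. The number of sample points in this region and the number in $Q$ are binomial. Their $L_4$-norms are at most $C2^{jd}m\ell_0/h$ and $Cn_j$, since $m\ell_0/h\ge n_0\ge1$. Summing over the $N/n_j$ cells, we get

$$
\sum_Q(\mathbf E\,a_Q^2)^{1/2}\le C\,2^{j(d+2\beta)}\frac Nm\Big(\frac{\ell_0}h\Big)^{2\beta+1}\le C\,2^{j(d+2\beta)}N\varepsilon^2(\varepsilon^2m)^{-2\rho}.\tag{3.5}
$$

**Conclusion**

Apply the Cauchy–Schwarz inequality in (3.4) and insert (3.3) and (3.5). The square roots of the resulting bounds are summable in $j$. The last term of (3.2) is negligible, because $\|\mathbf A\|_{\rm op}\le C$ on (1.4) and $2^{j_*d}\asymp\varepsilon^2N\ge\varepsilon^2m$. So (3.1) gives

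$$
\mathcal D=O_{\mathbf P}\big(\sqrt N\varepsilon(\varepsilon^2m)^{-\rho}\big).
$$

It remains to normalize a minimizer $w$. Since $\sum_kB_k=1$, its mean $\bar w:=\frac1N\sum_iT_iw_i$ satisfies

$$
|\bar w-1|=\Big|\sum_kI_k(w)\Big|\le\mathcal D/\sqrt N=o_{\mathbf P}(\varepsilon).
$$

Thus, with probability tending to $1$, the weights $w/\bar w$ are admissible and satisfy $|\pi_iw_i/\bar w-1|\le\varepsilon$. By (1.3) and (1.4), their imbalance has norm at most $(\mathcal D+C\sqrt N|\bar w-1|)/(N\bar w)\le C\mathcal D/N$. The choice $\varepsilon=1$ gives the bound on $\delta^*$. □

### Application to the Rate-Optimal Bandwidth

The regression rate in [Sch23, Theorem 3.2] corresponds to $h\asymp N^{-1/(d+2)}$ [GKKW02, §5].

**Corollary 3.3.** *Let Assumptions 1–4 hold, and let $h\asymp N^{-1/(d+2)}$.*

*(i) Suppose that (1.1) holds. For every fixed $C'$, the probability that Problem 1.1 has a feasible point with $\|w-1/\pi\|_N\le C'\sqrt{\log N}\,N^{-1/(d+2)}$ tends to $0$.*

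*(ii) Let $K=K^{(\beta)}$. If $d^2<4\beta+2$, some tolerance satisfying (1.1) makes Problem 1.1 feasible with probability tending to $1$. Otherwise every such tolerance makes it infeasible with probability tending to $1$.*

*(iii) Let $K=K^{(\beta)}$ with $d^2<4\beta+2$, and put*

$$
\varepsilon_N^*:=N^{-\frac1{d+2}\left(1-\frac{d^2}{4\beta+2}\right)} .
$$

*Some tolerance satisfying (1.1) admits feasible weights of accuracy at most $\varepsilon_N$, with probability tending to $1$, if and only if $\varepsilon_N/\varepsilon_N^*\to\infty$.*

**Proof.** (i) Here $\varepsilon^2m\asymp\log N$. Theorem 3.1 gives $N\|I(w)\|\ge c\sqrt N\varepsilon\,\kappa(\varepsilon^2m)\to\infty$.

(ii) By Theorems 2.1 and 3.2, $N\delta^*$ has the order

$$
\sqrt N\,m^{-\rho}\asymp N^{(d^2-4\beta-2)/(2d(d+2))}.
$$

The exponent is never zero, because no square is $2$ modulo $4$.

(iii) We have $\sqrt N\varepsilon(\varepsilon^2m)^{-\rho}\asymp(\varepsilon_N^*/\varepsilon)^{2\rho-1}$. Sufficiency follows from Theorem 3.2 with $\varepsilon=\min\{1,c_0\varepsilon_N\}$. Necessity follows from Theorem 3.1 with $\varepsilon$ equal to an arbitrary constant multiple of $\varepsilon_N^*$. □

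**Takeaways** Under (1.1), the weights do not inherit the learning rate of the kernel estimate at its optimal bandwidth. For the window kernel in dimension one, that rate is $N^{-1/3}$, while the error of the weights must be of larger order than $N^{-1/6}$.

## 4 Singular Values of Kernel Matrices

### 4.1 Three Known Inequalities

Let $v$ have independent, centred coordinates of variance $1$, bounded by a constant $b$. By [RV13, Corollary 2.4], there is $c_b>0$ such that for every matrix $M\ne0$ and every vector $y$,

$$
\mathbf P\big[\|Mv-y\|<\tfrac12\|M\|_{\rm F}\big]\le2\exp\big(-c_b\|M\|_{\rm F}^2/\|M\|_{\rm op}^2\big).\tag{4.1}
$$

Let $\phi$ be a function of $k$ independent variables that changes by at most $1$ when one of them is replaced. The Efron–Stein inequality [BLM13, Theorem 3.1] gives

$$
\mathbf{Var}\,\phi\le k/2.\tag{4.2}
$$

A centred, $\sqrt\lambda$-Lipschitz function $\phi$ of a standard Gaussian vector satisfies [BLM13, Theorem 5.6]

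$$
\mathbf P[|\phi|>t]\le2e^{-t^2/(2\lambda)}.\tag{4.3}
$$

### 4.2 Approximation of Low Rank

**Lemma 4.1.** *Let $Jh^d\to\infty$ and $\bar\kappa:=\kappa(Jh^d)$. On $[-1,1]^d$ we can write $K_h=\Lambda+H$, where $\Lambda$ is a linear combination of at most $J$ characters $\chi_\xi$, and*

$$
\int_{[-1,1]^d}|H|^2\le CJ\bar\kappa^2,\qquad\|H\|_{\rm op}\le C\bar\kappa,\qquad|H(0)|\le CJ\bar\kappa\log(Jh^d).
$$

*Here $\|H\|_{\rm op}$ is the norm of the operator on $L_2(\mathcal X)$ with kernel $H(x-y)$. The kernel $\Lambda(x-y)$ has rank at most $J$.*

**Proof.** For every shift $\xi_0$, the functions $2^{-d/2}\chi_\xi$ with $\xi\in\xi_0+\frac12\mathbb Z^d$ form an orthonormal basis of $L_2([-1,1]^d)$. In this space,

$$
K_h=2^{-d}\sum_\xi\hat K(h\xi)\chi_\xi .
$$

Put $t:=2^{-d-2}Jh^d$. Let $\Lambda$ collect the terms with $|\hat K(h\xi)|>\kappa(t)$, and let $H:=K_h-\Lambda$. Bessel's inequality gives $\|H\|_{\rm op}\le\kappa(t)\le C\bar\kappa$.

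Now take $\xi_0$ uniform on $[0,1/2)^d$. The mean of a sum over the lattice is then $2^d$ times the corresponding integral. So $\Lambda$ has at most $J/4$ terms on average, and the mean of $\int|H|^2$ is at most

$$
h^{-d}\Big(t\kappa(t)^2+\int_t^\infty\kappa^2\Big)\le CJ\bar\kappa^2 .
$$

If $\rho\le1$, we use $|H(0)|\le h^{-d}+|\Lambda(0)|$. The mean of this bound is at most $h^{-d}(1+\int_0^t\kappa)\le CJ\bar\kappa\log t$.

If $\rho>1$, the absolute sum of the coefficients of $H$ has mean at most $h^{-d}(t\kappa(t)+\int_t^\infty\kappa)\le CJ\bar\kappa$. This sum bounds $|H|$ almost everywhere, and it bounds $|H(0)|$ by continuity at $0$.

By Markov's inequality, some $\xi_0$ keeps all three quantities within four times these bounds on their means. □

### 4.3 Large Singular Values

**Lemma 4.2.** *There are $c_1,C_1>0$, depending only on $d,K,c_0$, with the following property. Let $Jh^d\to\infty$, and let $R,S$ be independent lists of $q\ge C_1J$ pairs each. Then, with probability tending to $1$,*

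$$
s_J(\mathbf A_{RS})\ge c_1\frac qN\,\kappa(Jh^d).
$$

**Proof.** Let $\bar\kappa,\Lambda,H$ be as in Lemma 4.1.

**Test Functions**

The set $\{|\hat K|>\kappa(t)/2\}$ has volume greater than $t$. Take $t=2^{d+3}Jh^d$ and average over the shifts of the lattice $2\mathbb Z^d$. Some shift contains a set $\Xi$ of $8J$ frequencies with $|\hat K(h\xi)|\ge c\bar\kappa$.

Let $\mathcal X_0:=[1/4,3/4]^d$. The characters $\chi_\xi$, $\xi\in\Xi$, are orthogonal on $\mathcal X_0$. Since $h\le1/4$, for $\xi,\xi'\in\Xi$ we have

$$
\int_{\mathcal X_0}\int_{\mathcal X}\overline{\chi_\xi(x)}K_h(x-y)\chi_{\xi'}(y)\,dx\,dy=2^{-d}\hat K(h\xi)\,\mathbf 1_{\{\xi=\xi'\}}.\tag{4.4}
$$

For $p\in R$ and $p'\in S$, define the $q\times8J$ matrices

$$
\Phi_{p\xi}:=\frac{2\chi_\xi(p^+)}{\gamma(p^+)},\qquad\Psi_{p'\xi}:=\frac{2(\mathbf 1_{\mathcal X_0}\chi_\xi)(p'^+)}{\gamma(p'^+)} .
$$

Let $\mathbf H$ be the $q\times q$ matrix obtained by applying $\Delta_p$ and $\Delta_{p'}$ to $H(x-y)$. Put $\Theta:=q^{-2}\Phi^*\mathbf H\Psi$.

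**Expectation**

For every integrable $\phi$,

$$
\mathbf E[\Phi_{p\xi}\Delta_p\phi]=\int_{\mathcal X}(\chi_\xi-a_\xi\gamma)\phi,\qquad a_\xi:=\int_{\mathcal X}\chi_\xi/\gamma .
$$

The same formula holds for $\Psi$, with $\mathbf 1_{\mathcal X_0}\chi_\xi$ in place of $\chi_\xi$. The multiples of $\gamma$ contribute rank at most $2$, and $\Lambda$ contributes rank at most $J$. So $\mathbf E\Theta$ differs from the diagonal matrix (4.4) by rank at most $J+2$. It therefore has $7J-2$ singular values of size at least $c_2\bar\kappa$, for a constant $c_2>0$.

**Fluctuation**

Each entry of $\Theta$ is a two-sample U-statistic with bounded test functions. Its two linear projections have variance at most $C\|H\|_{\rm op}^2/q$. Its degenerate part has variance at most $Cq^{-2}\int|H|^2$. By Lemma 4.1,

$$
\mathbf E\|\Theta-\mathbf E\Theta\|_{\rm F}^2\le CJ^2\bar\kappa^2/q .
$$

Hence the number $\mathcal N'$ of singular values of $\Theta-\mathbf E\Theta$ above $c_2\bar\kappa/2$ has mean at most $CJ^2/q$. This is at most $J$ if $C_1$ is large.

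**Conclusion**

The entries of $\Phi$ and $\Psi$ are bounded, so $s_{J+1}(\Phi),s_{J+1}(\Psi)\le C\sqrt q$. Moreover, $N\mathbf A_{RS}-\mathbf H$ has rank at most $J$. Weyl's inequalities for products and sums give, for all $i$,

$$
s_{i+3J}(\Theta)\le C\,\frac Nq\,s_i(\mathbf A_{RS}).
$$

Let $\mathcal N$ count the singular values of $\mathbf A_{RS}$ of size at least $c_1q\bar\kappa/N$. For small $c_1$ we obtain $\mathcal N\ge4J-2-\mathcal N'\ge3J-\mathcal N'$. Markov's inequality gives $\mathbf P[\mathcal N<J]\le CJ/q$.

Also $\mathbf E\mathcal N\ge2J$, and replacing one pair changes $\mathcal N$ by at most $1$. So (4.2) gives $\mathbf P[\mathcal N<J]\le q/J^2$. The geometric mean of the two bounds is at most $C/\sqrt J$, which tends to $0$. □

**Takeaways** A sample that is a large multiple of $J$ reveals $J$ singular values of the right size. This suffices for Theorem 3.1. Theorem 2.1 needs more singular values than there are units, and the symmetry of the kernel lets us obtain them from additional samples.

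## Bibliography

[Ale90] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10, 1990.

[Bac17] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *Journal of Machine Learning Research*, 18, 2017.

[Bec87] J. Beck. Irregularities of distribution. I. *Acta Mathematica*, 159, 1987.

[BFHZ21] E. Ben-Michael, A. Feller, D. A. Hirshberg, and J. R. Zubizarreta. The balancing act in causal inference. arXiv:2110.14831, 2021.

[BLM13] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[GKKW02] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.

[Haz20] C. Hazlett. Kernel balancing: a flexible non-parametric weighting procedure for estimating causal effects. *Statistica Sinica*, 30, 2020.

[HOL22] S. Hayakawa, H. Oberhauser, and T. Lyons. Positively weighted kernel quadrature via subsampling. *Advances in Neural Information Processing Systems*, 35, 2022.

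[KS24] D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA Journal of Numerical Analysis*, 44, 2024.

[LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[LV10] Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Transactions on Information Theory*, 56, 2010.

[Phi13] J. M. Phillips. ε-samples for kernels. *Proceedings of SODA*, 2013. arXiv:1112.4105.

[RV13] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18, 2013.

[Sch23] I. Scheffel. *Solving missing survival times with entropy balancing weights.* Manuscript, Universität Stuttgart, February 16, 2023.

[SW71] E. M. Stein and G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces.* Princeton University Press, 1971.

[WS01] C. K. I. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. *Advances in Neural Information Processing Systems*, 13, 2001.

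[WZ19] Y. Wang and J. R. Zubizarreta. Minimal dispersion approximately balancing weights: asymptotic properties and practical considerations. *Biometrika*, 2019. arXiv:1705.00998.
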